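# Connections Between Bilevel Multiobjective Optimization and Maximal Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract** Comparing two decisions of a bilevel multiobjective problem in isolation yields a binary relation that may be cyclic and has therefore been used only in special cases. We show that this relation solves every optimistic problem with finitely many decisions, provided that the follower's comparisons receive a sufficiently large weight and nondominated decisions are replaced by lotteries. A decision is then efficient if and only if it has probability above one half in some approximately maximal lottery. For maximal lotteries, we determine the exact worst-case probability of the efficient set. For compact decision sets satisfying a continuity assumption, we prove a limiting characterization of the weakly efficient set using graded comparisons.

**Keywords** Two-level optimization · Multiobjective programming · Binary relations · Maximal lotteries · Symmetric zero-sum games

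## 1 Introduction

In bilevel optimization, decisions are judged twice. A follower first discards the responses that are not optimal for the leader's choice, and the leader then selects among the decisions that remain. A decision can thus be better than another for the leader and still be irrelevant, because a third decision eliminates it at the lower level.

Several authors have expressed this structure by means of a single dominance relation. Fülöp [1] represented the feasible set of a linear bilevel problem as an efficient set, and Eichfelder [2] obtained such a representation for nonlinear multiobjective problems. Fliege and Vicente [3] and Ivanenko and Plyasunov [4] gave relations that produce the optimal solutions themselves. Evaluating their relations, however, requires a test of lower-level optimality.

Ruuska, Miettinen, and Wiecek [5] extended these results to multiple objectives at both levels. They also introduced a relation $\preceq_{\mathrm{SC}}$ that depends only on the two decisions compared and their objective values. They proved that it produces the efficient set in two special cases, and they set it aside for general problems because it can contain cycles. Other approaches use nested optimization, optimality conditions, or the follower's solution and frontier mappings; see [6–8]. Lampariello and Sagratella [9] related bilevel problems to generalized Nash games whose players have different roles. To our knowledge, no reduction of general bilevel problems to the comparisons made by $\preceq_{\mathrm{SC}}$ is available in the literature.

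Cycles are familiar in choice theory. Manzini and Mariotti [10] studied how they arise when two relations are applied in succession. For cyclic majority relations, Kreweras [11] and Fishburn [12] proposed choosing a *maximal lottery*, a probability distribution that no alternative beats in expectation. Brandl and Brandt [13] showed that a large population evolving by pairwise contests and rare mutations stays close to a maximal lottery most of the time.

In this paper, we ask whether the cycles of $\preceq_{\mathrm{SC}}$ really prevent it from solving general bilevel problems. The unweighted relation can be so symmetric that it distinguishes no decision from any other. The situation changes when a win at the lower level counts $M\ge1$ times as much as a win at the upper level.

Suppose that there are finitely many decisions. Let $k$ be the number of nondominated lower-level outcomes that dominate some other outcome, summed over the leader's choices. If the follower has one objective, $k$ is at most the number of the leader's choices. We show that approximately maximal lotteries characterize the entire efficient set when $M\ge5k$. Our main theorem states that every maximal lottery gives the efficient set probability at least

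$$\tan\Big(\max\Big\{0,\ \frac{\pi}{4}-k\arctan\frac1{M+1}\Big\}\Big),$$

and this bound is attained for all $k\ge1$ and $M\ge1$. Neither result restricts the number or the form of the objectives. The results concern what pairwise comparisons can achieve, and we do not claim a faster method for a problem whose decisions are explicitly listed.

Section 2 introduces the problem and the lotteries. The efficient set is characterized in Section 3, and the sharp bound is proved in Section 4. Section 5 treats compact decision sets under a continuity assumption, with weak efficiency at both levels. Section 6 concludes the paper.

## 2 Problem Formulation

A vector $\bar y$ *dominates* a vector $y$ if $\bar y_i\le y_i$ for all $i$ and $\bar y\ne y$. Let $X_u\subset\mathbb R^{n_u}$ and $X_l(x_u)\subset\mathbb R^{n_l}$, $x_u\in X_u$, be nonempty. The set of *decisions* is

$$X=\{x=(x_u,x_l): x_u\in X_u,\ x_l\in X_l(x_u)\}.$$

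Given $f_u\colon X\to\mathbb R^{p_u}$ and $f_l\colon X\to\mathbb R^{p_l}$, we consider the *optimistic bilevel multiobjective optimization problem*

$$\min f_u(x)\quad\text{subject to } x_u\in X_u,\ \ x_l \text{ is efficient for } f_l(x_u,\cdot)\text{ on }X_l(x_u). \tag{1}$$

Except in Section 5, the set $X$ is assumed to be finite.

We write $\bar x\prec_u x$ if $f_u(\bar x)$ dominates $f_u(x)$. We write $\bar x\prec_l x$ if $\bar x_u=x_u$ and $f_l(\bar x)$ dominates $f_l(x)$. Both relations are strict partial orders. The *induced set* and the *efficient set* of (1) are, respectively,

$$X_I=\{x\in X:\nexists\, \bar x\in X,\ \bar x\prec_l x\},\qquad S=\{x\in X_I:\nexists\, \bar x\in X_I,\ \bar x\prec_u x\}. \tag{2}$$

Written as a relation on decisions, the relation of [5] is

$$\bar x\preceq_{\mathrm{SC}}x\iff \bar x\prec_l x\ \vee\ \big(\neg[x\prec_l\bar x]\wedge \bar x\prec_u x\big). \tag{3}$$

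It holds exactly when $x$ is not efficient in the problem whose only decisions are $\bar x$ and $x$. Hence, it is the only relation determined by the pair alone that gives the correct efficient set for all problems with at most two decisions.

Let $F(\bar x,x)$ equal $1$ if $\bar x\prec_l x$, $-1$ if $x\prec_l\bar x$, and $0$ otherwise. Define $U$ from $\prec_u$ in the same way. For a real *weight* $M\ge1$, let

$$\Phi(\bar x,x)=\begin{cases}M\,F(\bar x,x)&\text{if }F(\bar x,x)\neq0,\\ U(\bar x,x)&\text{otherwise.}\end{cases} \tag{4}$$

The function $\Phi$ is skew-symmetric, and $\Phi(\bar x,x)>0$ if and only if $\bar x\preceq_{\mathrm{SC}}x$.

A *lottery* is a probability distribution on $X$. We identify a decision with the lottery concentrated on it and extend functions on $X\times X$ bilinearly to signed measures. For $\delta\ge0$, a lottery $\mu$ is *$\delta$-maximal* if

$$\Phi(\mu,x)=\sum_{y\in X}\mu(y)\,\Phi(y,x)\ge-\delta\quad\text{for all }x\in X, \tag{5}$$

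and *maximal* if this holds with $\delta=0$. The maximal lotteries are the optimal strategies of a symmetric zero-sum game, so they exist by the minimax theorem. Because $\Phi(\mu,\mu)=0$, every maximal lottery satisfies

$$\mu(x)>0\implies\Phi(\mu,x)=0. \tag{6}$$

For $z\in X$, let $D(z)=\{x\in X:z\prec_l x\}$. We divide $X_I$ into *classes* according to the value of $(z_u,f_l(z))$. The set $D(z)$ is the same for all members $z$ of a class, and the class is *contested* if this set is nonempty. Throughout the paper, $k$ denotes the number of contested classes. The corresponding $k$ sets $D(z)$ cover $X\setminus X_I$.

If $z\in X_I$, then $\Phi(y,z)=-M$ for $y\in D(z)$ and $\Phi(y,z)\le1$ for all other $y$. Thus, every lottery satisfies

$$\Phi(\mu,z)\le1-(M+1)\,\mu(D(z))\quad\text{for all }z\in X_I. \tag{7}$$

## 3 Representation by Lotteries

In this section, we first show that the unweighted relation cannot identify the efficient set. We then obtain the efficient set from the linear inequalities (5).

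For an integer $r\ge1$, consider problem (1) with

$$X_u=\{0,1\},\quad X_l(x_u)=\{0,\dots,r-x_u\},\quad f_u(x)=-\tfrac12x_u-x_l,\quad f_l(x)=x_l. \tag{8}$$

It has $2r+1$ decisions, and $S=\{(1,0)\}$.

**Proposition 3.1** *In problem (8), any decision can be mapped to any other by a permutation of $X$ that preserves $\preceq_{\mathrm{SC}}$.*

*Proof* Label $(0,a)$ by $a$ and $(1,b)$ by $r+1+b$. Of two decisions with the same $x_u$, the one with the smaller label wins, and the labels differ by at most $r$. Furthermore, $(0,a)$ wins against $(1,b)$ if $(r+1+b)-a\le r$, and it loses otherwise. Therefore, $\bar x\preceq_{\mathrm{SC}}x$ if and only if the label of $x$ minus that of $\bar x$ belongs to $\{1,\dots,r\}$ modulo $2r+1$. Every cyclic shift of the labels preserves this condition. $\square$

Consequently, a selection rule that depends only on the directed graph of $\preceq_{\mathrm{SC}}$ selects either all decisions of (8) or none.

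The effect of the weight is already visible on the cycle given in [5]. That cycle consists of $s,z\in X_I$ and $t\notin X_I$ with $t\prec_u s\prec_u z\prec_l t$. On these three decisions, the conditions for a maximal lottery are $\mu(t)\ge\mu(z)\ge\mu(s)/M\ge\mu(t)$. Thus $\mu(s)=M/(M+2)$, and a small probability on $z$ suffices to protect $s$ against $t$. The following theorem extends this mechanism to all finite problems.

**Theorem 3.1** *Let $X$ be finite and $M\ge\max\{1,5k\}$. A decision $x$ belongs to $S$ if and only if $\mu(x)>\frac12$ for some $\frac15$-maximal lottery $\mu$.*

*Proof*

1. Let $\mu$ be $\frac15$-maximal and $x\notin S$. By (7),
$$\mu(X\setminus X_I)\le\frac{6k}{5(M+1)}\le\frac6{25},$$
which settles the case $x\notin X_I$. If $x\in X_I$, choose $s\in S$ with $s\prec_u x$. Then $\Phi(x,s)=-1$, $\Phi(y,s)\le0$ for $y\in X_I$, and $\Phi(y,s)\le1$ for all $y$. Hence, $-\frac15\le\Phi(\mu,s)\le\frac6{25}-\mu(x)$, and $\mu(x)\le\frac{11}{25}$.

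2. Let $x\in S$. Then $\Phi(x,y)\ge0$ for all $y\in X_I$. If $k=0$, then $X=X_I$ and $x$ itself is a maximal lottery. Otherwise, let $\mu$ put probability $\frac45$ on $x$ and an additional $\frac1{5k}$ on one member of each contested class. For $y\in X_I$, we have $\Phi(\mu,y)\ge-\frac15$. If $y\notin X_I$, then $z\prec_l y$ for one of the chosen members $z$, and $\Phi(\cdot,y)\ge-1$ on $X_I$. Hence, $\Phi(\mu,y)\ge\frac M{5k}-1\ge0$. $\square$

Like the reduction in [5, Theorem 3.3], Theorem 3.1 recovers the whole efficient set. Its comparisons, however, require no test of lower-level optimality. An upper bound on $k$ is the only global information used.

If $\preceq_{\mathrm{SC}}$ is transitive, as in the special cases of [5], every dominated decision is dominated by a nondominated one. Applying (5) at the nondominated decisions then shows that the maximal lotteries are exactly the lotteries on those decisions, whatever the weight.

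In general, a positive tolerance is needed to reach all of $S$. Let four decisions $t,s,s',z$ have the upper-level outcomes $(0,2)$, $(1,3)$, $(2,0)$, and $(3,1)$, and let $z\prec_l t$ be the only lower-level comparison. Then $S=\{s,s'\}$. Since $\Phi(\mu,s')=-\mu(z)$ and $\Phi(\mu,t)=M\mu(z)-\mu(s)$, every maximal lottery has $\mu(s)=0$. For maximal lotteries, we therefore study the total probability of $S$.

## 4 Probability of the Efficient Set

In this section, we determine the smallest value that $\mu(S)$ can take for a maximal lottery $\mu$. We begin by showing that an inefficient member of $X_I$ receives probability only together with a decision that it dominates at the lower level.

**Lemma 4.1** *Let $\mu$ be maximal and $z\in X_I$. If $\mu(z)>0$ and $\mu(D(z))=0$, then $z\in S$.*

*Proof* Assume that $s\prec_u z$ for some $s\in X_I$. No decision in the support of $\mu$ is comparable with $z$ under $\prec_l$, so $\Phi(\mu,z)=U(\mu,z)$. For every $y$, the value $\Phi(y,s)$ is either $-M$ or $U(y,s)$, so $\Phi(y,s)\le U(y,s)$. Transitivity of $\prec_u$ gives $U(y,s)\le U(y,z)$, with strict inequality for $y=z$. By (6), it follows that $\Phi(\mu,s)<\Phi(\mu,z)=0$, which contradicts maximality. $\square$

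The lemma yields a certificate of efficiency that does not involve $k$.

**Proposition 4.1** *Let $X$ be finite, $M\ge1$, and $\mu$ maximal. If $\mu(x)>1/(M+1)$, then $x\in S$.*

*Proof* Let $x\notin S$ and $\mu(x)>0$.

1. If $x\notin X_I$, then $x\in D(z)$ for some $z\in X_I$, and (7) gives $\mu(x)\le1/(M+1)$.
2. If $x\in X_I$, then $\mu(D(x))>0$ by Lemma 4.1. By finiteness and transitivity, there is $t\in D(x)$ with $\mu(t)>0$ and $\mu(D(t))=0$. Then $\Phi(\cdot,t)\ge-1$ on the support of $\mu$, and (6) gives $0=\Phi(\mu,t)\ge M\mu(x)-(1-\mu(x))$. Hence, $\mu(x)\le1/(M+1)$. $\square$

We also need an elementary eigenvalue computation. Its case $\beta=\pi/2$ underlies Pick's bound [14] on the eigenvalues of skew-symmetric matrices. In the lemma and in the theorem following it, an overline denotes complex conjugation.

**Lemma 4.2** *For all $\beta\in(0,\pi)$ and $w_1,\dots,w_m\in\mathbb C$,*

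$$\cot\beta\,\Big|\sum_j w_j\Big|^2+2\sum_{j<h}\operatorname{Im}(\overline{w_j}\,w_h)\le\cot\frac\beta m\,\sum_j|w_j|^2.$$

*Proof* The left-hand side is $w^*Hw$, where $H$ is the Hermitian matrix with $H_{jj}=\cot\beta$ and $H_{jh}=\cot\beta-\mathrm i$ for $j<h$. For $\ell=0,\dots,m-1$, let $\psi=(\beta+\ell\pi)/m$, $\xi=e^{2\mathrm i\psi}$, and $v=(\xi,\xi^2,\dots,\xi^m)$. Summing geometric series gives

$$(Hv)_j=\mathrm i\,\frac{\xi+1}{\xi-1}\,\xi^j+\frac{\xi}{\xi-1}\Big[(\xi^m-1)\cot\beta-\mathrm i(\xi^m+1)\Big].$$

The bracket vanishes because $\xi^m=e^{2\mathrm i\beta}$, and the first term equals $\xi^j\cot\psi$. The $m$ distinct numbers $\cot\psi$ are thus the eigenvalues of $H$, and the largest is $\cot(\beta/m)$. $\square$

Let

$$\theta=\arctan\frac1{M+1},\qquad g(k,M)=\tan\Big(\max\Big\{0,\ \frac\pi4-k\theta\Big\}\Big). \tag{9}$$

To prove the main theorem, we distribute the probability outside $X_I$ among the contested classes as evenly as possible, relative to their own probabilities. The idea of such a balanced distribution comes from Fujishige's lexicographically optimal bases [15].

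**Theorem 4.1** *Let $X$ be finite and $M\ge1$. Every maximal lottery $\mu$ satisfies $\mu(S)\ge g(k,M)$.*

*Proof*

1. Let $Z_1,\dots,Z_m$ be the classes whose members $z$ satisfy $\mu(D(z))>0$, and let $D_1,\dots,D_m$ be the corresponding sets $D(z)$. Then $m\le k$. Let $\mu_0$ be the restriction of $\mu$ to $X_I\setminus\bigcup_jZ_j$, and let $q$ be its total mass. By Lemma 4.1, $\mu(S)\ge q$. It suffices to prove that $\arctan q\ge\pi/4-k\theta$.

   Let $T=\{t\notin X_I:\mu(t)>0\}$, and note that $T\subset\bigcup_jD_j$. If $T$ is empty, then $m=0$ and $q=1$. We may therefore assume that $T$ is nonempty, so that $m\ge1$ and $q<1$.

2. Consider the families of numbers $\sigma_j(t)\ge0$, $t\in T$, such that $\sum_j\sigma_j(t)=\mu(t)$ and $\sigma_j(t)=0$ for $t\notin D_j$. They form a nonempty compact set. Put
$$a_j=\sum_{t\in T}\sigma_j(t),\qquad c_j=\mu(Z_j),\qquad w_j=c_j+\mathrm i a_j,$$
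and choose a family minimizing $\sum_j|w_j|$. Let $\varphi_j\in[0,\pi/2]$ be the argument of $w_j$, with $\varphi_j=\pi/2$ whenever $c_j=0$. The derivative of $|w_j|$ with respect to $a_j$, taken from the right if $a_j=0$, is $\sin\varphi_j$. Moving a small part of $\sigma_h(t)$ to $\sigma_j(t)$ cannot decrease the sum. Hence,
$$\sigma_h(t)>0\ \wedge\ t\in D_j\implies\varphi_h\le\varphi_j. \tag{10}$$

   Each $D_j$ contains some $t\in T$, and $\sigma_h(t)>0$ for some $h$. By (10), $\varphi_j\ge\varphi_h>0$. Thus $a_j=0$ implies $c_j=0$. We discard the classes with $a_j=0$, which carry no mass, and again denote the number of remaining classes by $m$. We still have $1\le m\le k$. Number the classes so that $\varphi_1\le\dots\le\varphi_m$. Then, for $j<h$,
$$d_{jh}:=c_ja_h-a_jc_h=\operatorname{Im}(\overline{w_j}\,w_h)=|w_j||w_h|\sin(\varphi_h-\varphi_j)\ge0.$$

3. Let $\tau_j=\sigma_j/a_j$. Let $\zeta_j$ be $\mu$ conditioned on $Z_j$, or an arbitrary lottery on $Z_j$ if $c_j=0$. Then $\mu=\mu_0+\sum_j(a_j\tau_j+c_j\zeta_j)$. Define the signed measure
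$$\nu=\sum_j(c_j\tau_j-a_j\zeta_j).$$
By (6) and (5), $\Phi(\mu,\tau_j)=0$ and $\Phi(\mu,\zeta_j)\ge0$. Hence, $\Phi(\mu,\nu)\le0$. For every skew-symmetric function $B$ on $X\times X$, bilinearity gives
$$\begin{aligned}B(\mu,\nu)={}&B(\mu_0,\nu)+\sum_{j,h}(a_ja_h+c_jc_h)\,B(\zeta_j,\tau_h)\\&+\sum_{j<h}d_{jh}\big[B(\tau_h,\tau_j)+B(\zeta_h,\zeta_j)\big].\end{aligned} \tag{11}$$

4. We first apply (11) to $B=F$. No decision in the support of $\mu_0$ is comparable under $\prec_l$ with a member of $T\cup X_I$, so $F(\mu_0,\nu)=0$. Moreover, $F(\zeta_h,\zeta_j)=0$, $F(\zeta_j,\tau_h)\ge0$, and $F(\zeta_j,\tau_j)=1$.

   Suppose that $j<h$ and $F(\tau_h,\tau_j)<0$. Then there are decisions $y\prec_l t$ with $\sigma_j(y)>0$ and $\sigma_h(t)>0$. Since $y\in D_j$, transitivity gives $t\in D_j$. By (10), $\varphi_h=\varphi_j$, and so $d_{jh}=0$. All terms in (11) are therefore nonnegative, and
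$$F(\mu,\nu)\ge\sum_j|w_j|^2.$$

5. We next apply (11) to $G=\Phi-(M+1)F$, whose values lie in $[-1,1]$. With $a=\sum_ja_j$ and $c=\sum_jc_j$, we obtain
$$|G(\mu,\nu)|\le q(a+c)+a^2+c^2+2\sum_{j<h}d_{jh}.$$
Because $a+c=1-q$ and $(a+c)^2\le2(a^2+c^2)$,
$$q(a+c)+a^2+c^2\le\frac{1+q}{1-q}\,(a^2+c^2)=\cot\beta\,\Big|\sum_jw_j\Big|^2,$$
where $\beta=\pi/4-\arctan q\in(0,\pi/4]$. Parts 3 and 4 and Lemma 4.2 now yield
$$(M+1)\sum_j|w_j|^2\le\Phi(\mu,\nu)-G(\mu,\nu)\le|G(\mu,\nu)|\le\cot\frac\beta m\sum_j|w_j|^2.$$
Hence, $\cot\theta\le\cot(\beta/m)$, and $\beta\le m\theta\le k\theta$, as required. $\square$

The bound cannot be improved, even for scalar linear objectives and at most two responses to each choice of the leader. For $k\ge1$, consider problem (1) with

$$\begin{gathered}X_u=\{0,\dots,k\},\qquad X_l(0)=\{0\},\qquad X_l(j)=\{0,1\}\ \text{ for }j\ge1,\\ f_u(x)=x_u-(k+1)x_l,\qquad f_l(x)=x_l.\end{gathered} \tag{12}$$

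Write $s=(0,0)$, $z_j=(j,0)$, and $t_j=(j,1)$ for $j=1,\dots,k$. The only lower-level comparisons are $z_j\prec_l t_j$, and

$$t_1\prec_u\dots\prec_u t_k\prec_u s\prec_u z_1\prec_u\dots\prec_u z_k.$$

Thus $S=\{s\}$, and there are $k$ contested classes.

**Proposition 4.2** *For all $k\ge1$ and $M\ge1$, problem (12) has a maximal lottery with $\mu(S)=g(k,M)$.*

*Proof*

1. Let $k\theta\le\pi/4$ and $\chi=\pi/4-k\theta$. For $j=0,\dots,k$, put
$$\alpha_j=\frac{\cos(\chi+2j\theta)}{\cos\chi},\qquad\gamma_j=\frac{\sin(\chi+2j\theta)}{\cos\chi}.$$
The numbers $\alpha_j$ decrease from $1$ to $\tan\chi$, and the numbers $\gamma_j$ increase from $\tan\chi$ to $1$. Therefore,
$$\mu(s)=\tan\chi,\qquad\mu(t_j)=\tfrac12(\alpha_{j-1}-\alpha_j),\qquad\mu(z_j)=\tfrac12(\gamma_j-\gamma_{j-1})$$
defines a lottery with $\Phi(\mu,s)=0$. From (4),
$$\begin{aligned}\Phi(\mu,t_j)&=-\tfrac12(\alpha_{j-1}+\alpha_j)+(M+1)\mu(z_j),\\ \Phi(\mu,z_j)&=\tfrac12(\gamma_{j-1}+\gamma_j)-(M+1)\mu(t_j).\end{aligned}$$
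The addition formulas give $\alpha_{j-1}+\alpha_j=(\gamma_j-\gamma_{j-1})\cot\theta$ and $\gamma_{j-1}+\gamma_j=(\alpha_{j-1}-\alpha_j)\cot\theta$. Since $\cot\theta=M+1$, both expressions vanish, and $\mu$ is maximal.

2. Let $k\theta>\pi/4$, and let $h$ be the largest integer with $h\theta\le\pi/4$. Then $1\le h<k$, and $q=\tan(\pi/4-h\theta)$ satisfies $0\le q<1/(M+1)$. Take the lottery of part 1 with $h$ in place of $k$ and $t_{h+1}$ in place of $s$. By the same computation, $\Phi(\mu,\cdot)$ vanishes at $t_1,\dots,t_{h+1}$ and $z_1,\dots,z_h$. For the remaining decisions, with $j>h+1$,
$$\Phi(\mu,s)=\Phi(\mu,t_j)=q,\qquad\Phi(\mu,z_j)=1,\qquad\Phi(\mu,z_{h+1})=1-(M+1)q>0.$$
Hence, $\mu$ is maximal and $\mu(S)=0$. $\square$

Thus, for $k\ge1$, the efficient set is guaranteed a positive probability if and only if $M+1>\cot(\pi/(4k))$. For large $k$, this threshold is asymptotic to $4k/\pi$. A slightly larger weight identifies a unique solution exactly.

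**Corollary 4.1** *Let $X$ be finite, $S=\{s\}$, $M\ge1$, and $M+1>\cot\frac{\pi}{4(k+1)}$. In every maximal lottery, $s$ is the only decision with probability greater than $1/(M+1)$.*

*Proof* The assumption means that $(k+1)\theta<\pi/4$. Theorem 4.1 gives $\mu(s)>\tan\theta=1/(M+1)$, and Proposition 4.1 excludes all other decisions. $\square$

In problem (8), we have $k\le2$. The weight $M=3$ therefore singles out the solution for every $r$, although the unweighted relation treats all $2r+1$ decisions alike.

Theorem 4.1 also gives a guarantee for a selection process with a single population of $N$ decisions. At each step, with probability $\rho$, a random member is replaced by a uniformly random element of $X$. Otherwise, two members are drawn independently and compared by $\preceq_{\mathrm{SC}}$. If one wins under $\prec_l$, the loser is replaced by a copy of the winner. If one wins only under $\prec_u$, this replacement is made with probability $1/M$. Randomizing between two kinds of comparison is reminiscent of stochastic ranking in constrained optimization [16].

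Brandl and Brandt [13, Theorem 1] analyze the process in which each contest is decided by a random voter from a finite set of voters with asymmetric relations. They prove that for every $\varepsilon>0$, there is $\rho_0>0$ with the following property. If $0<\rho\le\rho_0$ and $N$ is sufficiently large, then, almost surely, the distribution of the population is within $\ell_1$-distance $\varepsilon$ of the set of maximal lotteries of the majority margins for a long-run fraction of at least $1-\varepsilon$ of the steps.

**Corollary 4.2** *Let $X$ be finite, $M\ge1$ an integer, and $\varepsilon>0$. For every sufficiently small $\rho>0$ and every $N$ sufficiently large depending on $\rho$, the following holds almost surely. In a long-run fraction of at least $1-\varepsilon$ of the steps, the share of the population belonging to $S$ is at least $g(k,M)-\varepsilon$.*

*Proof* The process is that of [13] with one voter using $\preceq_{\mathrm{SC}}$ and $M-1$ voters using $\prec_l$. The majority margins are $\Phi/M$, so the claim follows from the cited theorem and Theorem 4.1. $\square$

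## 5 Compact Decision Sets

In this section, $X$ is compact, and $f_u$ and $f_l$ are continuous. A lottery can give positive probability to only countably many values of $x_u$, so comparisons requiring $\bar x_u=x_u$ cannot cover a continuum of the leader's choices. We therefore let the follower compare decisions with different values of $x_u$, after a correction for their distance.

We assume that there is a continuous function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that, for all $\bar x\in X$ and $x_u\in X_u$, some $x_l\in X_l(x_u)$ satisfies

$$f_{l,i}(x_u,x_l)\le f_{l,i}(\bar x)+\omega(\|x_u-\bar x_u\|),\qquad i=1,\dots,p_l. \tag{13}$$

By uniform continuity, such a function exists whenever $X_l(\cdot)$ is continuous in the Hausdorff metric. If $X_l(\cdot)$ and $f_l$ are Lipschitz continuous, $\omega$ can be taken to be linear.

Let $X_I^w$ and $S^w$ be defined as in (2), but with dominance requiring a strict inequality in every component. For scalar objectives, these are the sets $X_I$ and $S$. Define

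$$\begin{aligned}L(\bar x,x)&=\max\Big\{0,\ \min_i\big(f_{l,i}(x)-f_{l,i}(\bar x)\big)-\omega(\|x_u-\bar x_u\|)\Big\},\\ V(\bar x,x)&=\max\Big\{0,\ \min_i\big(f_{u,i}(x)-f_{u,i}(\bar x)\big)\Big\},\\ \Psi_M(\bar x,x)&=M\big(L(\bar x,x)-L(x,\bar x)\big)+V(\bar x,x)-V(x,\bar x).\end{aligned}$$

Lotteries are now Borel probability measures, and $\delta$-maximality is defined by (5) with $\Psi_M$ in place of $\Phi$ and an integral in place of the sum. Since $\Psi_M$ is continuous and skew-symmetric, a maximal lottery exists for every $M$ by the existence of mixed equilibria in continuous games on compact sets [17].

**Theorem 5.1** *Let $X$ be compact, let $f_u$ and $f_l$ be continuous, and let (13) hold. A lottery $\mu$ satisfies $\mu(S^w)=1$ if and only if it is the weak limit of lotteries $\mu_j$ that are $\delta_j$-maximal for $\Psi_{M_j}$, where $M_j\to\infty$ and $\delta_j\to0$.*

*Proof*

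1. If $L(\bar x,x)>0$ for some $\bar x$, then (13) shows that $x\notin X_I^w$. Conversely, let $x\notin X_I^w$, and let $z$ maximize $L(\cdot,x)$ among the decisions with $z_u=x_u$. Then $L(z,x)>0$. Moreover, $z\in X_I^w$, because a strictly better response would increase the maximum. Hence, $X_I^w$ is the common zero set of the functions $L(\bar x,\cdot)$ and is compact. Likewise, $S^w$ is compact. For $x\in X_I^w\setminus S^w$, maximizing $V(\cdot,x)$ over $X_I^w$ gives $s\in S^w$ with $V(s,x)>0$.

2. Let $\mu$ be a limit as in the statement. For $z\in X_I^w$, we have $L(\cdot,z)=0$, and so
$$M_jL(z,\mu_j)+V(z,\mu_j)\le V(\mu_j,z)+\delta_j. \tag{14}$$
Dividing by $M_j$ and passing to the limit gives $L(z,\mu)=0$. By continuity, $L(z,\cdot)$ vanishes on the support of $\mu$ for every $z\in X_I^w$. By part 1, the support lies in $X_I^w$. For $s\in S^w$, inequality (14) now gives $V(s,\mu)\le V(\mu,s)=0$. Thus $V(s,\cdot)$ also vanishes on the support, which lies in $S^w$ by part 1.

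3. Let $\mu(S^w)=1$ and $\varepsilon\in(0,1)$, and let $v$ be the maximum of $V$. The compact set $K=\{x\in X:V(x,\mu)\ge\varepsilon\}$ is disjoint from $X_I^w$. By part 1, it is covered by the open sets $\{x:L(z,x)>0\}$ with $z$ in a nonempty finite subset of $X_I^w$. Let $\zeta$ be the uniform lottery on this subset. There is $\eta>0$ such that $L(\zeta,x)\ge\eta$ on $K$.

   The lottery $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\zeta$ is supported in $X_I^w$. Therefore, for all $x\in X$,
$$\Psi_M(\mu_\varepsilon,x)\ge M\varepsilon L(\zeta,x)-V(x,\mu_\varepsilon).$$
The right-hand side is at least $M\varepsilon\eta-v$ on $K$ and at least $-(1+v)\varepsilon$ outside $K$. Hence, $\mu_\varepsilon$ is $(1+v)\varepsilon$-maximal for all sufficiently large $M$. Letting $\varepsilon\to0$ gives the required sequence. $\square$

In particular, every accumulation point of maximal lotteries as $M\to\infty$ is supported in $S^w$. For scalar objectives, it is supported on the globally optimal solutions of the optimistic problem. No convexity, differentiability, or uniqueness of the follower's response is required.

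## 6 Conclusion

We have shown that the cycles of $\preceq_{\mathrm{SC}}$ do not prevent a reduction of bilevel multiobjective problems based on pairwise comparisons. For finite decision sets, weighting the follower's comparisons turns the relation into a symmetric matrix game. For a sufficiently large weight, the approximately optimal strategies of this game determine the whole efficient set. We also found the exact worst-case probability of the efficient set under an optimal strategy. For compact decision sets, our result is only asymptotic, concerns weak efficiency, and uses a modulus of continuity for the lower-level problem.

Questions that remain open include the rate of convergence in the compact case, the population size needed in Corollary 4.2, and the existence of a comparable weighting for pessimistic problems.

## References

1. Fülöp, J.: On the equivalency between a linear bilevel programming problem and linear optimization over the efficient set. Tech. Rep. WP 93-1, Computer and Automation Institute, Hungarian Academy of Sciences (1993)
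2. Eichfelder, G.: Multiobjective bilevel optimization. *Mathematical Programming* **123**(2), 419–449 (2010)
3. Fliege, J., Vicente, L.N.: Multicriteria approach to bilevel optimization. *Journal of Optimization Theory and Applications* **131**(2), 209–225 (2006)
4. Ivanenko, D.S., Plyasunov, A.V.: Reducibility of bilevel programming problems to vector optimization problems. *Journal of Applied and Industrial Mathematics* **2**(2), 179–195 (2008)
5. Ruuska, S., Miettinen, K., Wiecek, M.M.: Connections between single-level and bilevel multiobjective optimization. *Journal of Optimization Theory and Applications* **153**(1), 60–74 (2012)
6. Sinha, A., Malo, P., Deb, K.: A review on bilevel optimization: From classical to evolutionary approaches and applications. *IEEE Transactions on Evolutionary Computation* **22**(2), 276–295 (2018)
7. Lafhim, L., Zemkoho, A.: Extension of the value function reformulation to multiobjective bilevel optimization. arXiv:2111.07522 (2021)
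8. Pujara, D., Sinha, A.: A review of bilevel optimization: Methods, emerging applications, and recent advancements. arXiv:2511.03448 (2025)
9. Lampariello, L., Sagratella, S.: A bridge between bilevel programs and Nash games. *Journal of Optimization Theory and Applications* **174**(2), 613–635 (2017)
10. Manzini, P., Mariotti, M.: Sequentially rationalizable choice. *American Economic Review* **97**(5), 1824–1839 (2007)
11. Kreweras, G.: Aggregation of preference orderings. In: *Mathematics and Social Sciences I*, pp. 73–79. Mouton (1965)
12. Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies* **51**(4), 683–692 (1984)
13. Brandl, F., Brandt, F.: A natural adaptive process for collective decision-making. arXiv:2103.14351 (2021)
14. Pick, G.: Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen. *Zeitschrift für Angewandte Mathematik und Mechanik* **2**, 353–357 (1922)
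15. Fujishige, S.: Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* **5**(2), 186–196 (1980)
16. Runarsson, T.P., Yao, X.: Stochastic ranking for constrained evolutionary optimization. *IEEE Transactions on Evolutionary Computation* **4**(3), 284–294 (2000)
17. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* **3**(1), 170–174 (1952)
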